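\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Bandwidth sharing with priority scaling:\\
a short proof of averaging under a necessary tightness condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feuillet, Jonckheere and Prabhu (2011) state an averaging principle for
networks in which surging classes receive a vanishing priority weight. The
surging classes follow a differential equation, while the stable classes are in
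the equilibrium determined by its solution. We give a short proof, which
selects one sample path for each value of the scaling parameter and then uses
only real analysis. As in the original, the service rates are bounded, the
frozen fast chains are ergodic, the scaled arrivals converge and the equation
has a unique solution. Lipschitz continuity is relaxed to continuity.

The original statement needs two corrections, and we show by example that it
fails if either is omitted. First, the occupation times of the stable classes
must be tight. This is implied by the original conclusion. It holds for
monotone allocations, and for $\alpha$-fair allocations when the stable classes
load each link strictly below capacity. Second, to average the stable classes
over periods in which the fluid limit is zero, we require their rates to be
continuous there.
\end{abstract}

\section{Introduction}

When one class of traffic floods a network, the others can be protected by
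giving it a weight inversely proportional to the size $K$ of the surge. Two
time scales then appear. The surging classes hold of the order of $K$ flows and
evolve over times of order $K$. The remaining classes, called stable, hold few
flows and change over times of order one. Each group affects the bandwidth left
to the other.

The main result of \citet[Theorem 3.1]{FJP11} describes the limit
$K\to\infty$. The rescaled surging classes converge in $L^1$, uniformly on
compact intervals, to the solution of a differential equation. Its drift is
averaged over the stationary law that the stable classes would have if the
surging ones were frozen, and the same law gives the time averages of the
stable classes. We refer throughout to the arXiv text, and make no claim about
the statement in the journal version \citep{FJP14}.

Their proof follows the method of \citet{Kurtz92}; see also \citet{HK94}. It
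establishes tightness of the joint laws of the slow path and a random
occupation measure. It then disintegrates a limiting measure, using the
extension of bimeasures and a martingale of finite variation, and identifies
the resulting kernel as an invariant law. Other approaches to averaging for
Markov chains require quantitative ergodicity that is uniform in the slow
variable. Examples are the error estimates of \citet{LN13} and the coupling of
\citet{MS22}. The arguments closest to ours work along sample paths. This is
classical for fluid limits of queueing networks \citep{Dai95}. It was done for
the occupation measures of Markov noise in stochastic approximation by
\citet{Borkar06}, and for a load balancing model with a fast component by
\citet{GTZ18}.

\subsection*{Contribution:}

We first give an elementary proof, contained entirely in
Section~\ref{sec:proof}. If the conclusion fails, Markov's inequality provides,
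for infinitely many $K$, one path with a large error and small noise. From then
on nothing is random. The time spent in a fixed state is a $1$-Lipschitz
function, so it converges along a subsequence. The derivatives of the limits
solve the balance equations, because the numbers of entries into a state and of
exits from it differ by at most one. This forces the error to vanish.

The identification of limiting occupation times through the generator is
Kurtz's idea, and the use of Lipschitz limits of paths comes from the fluid
limit literature above. The simplification lies in combining them on a single
deterministic sequence of paths, one state at a time. The tools are Dynkin's
formula, the inequalities of Doob and Markov, the Arzel\`a--Ascoli theorem and
differentiation almost everywhere. We need no weak convergence of processes, no
space of measures and no disintegration. Nor do we need a Poisson equation, a
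mixing rate or continuity of the stationary law. The proof treats any number of
surging classes and includes the times at which some of them are empty.

Second, we show that the theorem is false as printed, so that no proof can use
its hypotheses alone. Step 2 of the original proof takes limits in a
compactified state space and then invokes uniqueness of the invariant law,
which does not exclude mass at infinity. Proposition~\ref{prop:counter} gives a
counterexample. We therefore add a tightness condition $(A_4)$. It follows from
the printed conclusion, so it excludes no case in which that conclusion is
true. We verify it for monotone allocations, and for $\alpha$-fair allocations
under the natural load condition. There is also a smaller defect. The printed
hypotheses allow the rates of the stable classes to jump when all surging
classes are empty, and the formula for time averages can then fail once the
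surge has drained. This does not affect the convergence of the surging classes.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:fluid} states and
proves the theorem. Section~\ref{sec:stable}, which the proof does not use,
contains the criteria for tightness and the two counterexamples.
Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

\subsection*{Notation}

We write $|\cdot|$ for the $\ell_1$ norm and $e_i$ for the unit vectors.
Inequalities between vectors are coordinatewise. Once a horizon $T$ is fixed,
$\|x\|=\sup_{0\le t\le T}|x(t)|$.

\subsection{Networks with surging classes}

There are $N$ classes. Classes $1,\dots,c$ are surging and the others are
stable. Put $S=\N^{N-c}$, with coordinates indexed by $i=c+1,\dots,N$. For each
integer $K\ge1$, let $X^K(t)\in\N^N$ count the flows in progress. Flows of
class $i$ arrive at the deterministic, locally integrable rate $\lambda_i^K(t)$
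if $i\le c$, and at the constant rate $\lambda_i$ if $i>c$. Since the surging
classes have weights of order $1/K$, a class-$i$ flow leaves state $x$ at rate
\[
\phi_i(x_1/K,\dots,x_c/K,\,x_{c+1},\dots,x_N).
\]
The functions $\phi_i:\R_+^c\times S\to\R_+$ vanish when class $i$ is empty.
They are bounded, as in \citet{FJP11}, because capacity is finite. The constant
factors in the weights and the mean flow sizes $1/\mu_i$ are absorbed into
$\phi$.

\section{Fluid limits and averaging}\label{sec:fluid}

The scaled process is $Y^K=(Z^K,V^K)$, where
\[
Z^K(t)=\bigl(X_i^K(Kt)/K\bigr)_{i\le c},\qquad
V^K(t)=\bigl(X_i^K(Kt)\bigr)_{i>c}.
\]
The initial states are deterministic and $Z^K(0)\to z_0$. For $z\in\R_+^c$, let
$U^z$ be the chain on $S$ with birth rates $\lambda_i$ and death rates
$\phi_i(z,\cdot)$, $i>c$, and let $Q^z$ be its generator matrix. We assume:
\begin{description}
\item[$(A_1)$:] For each $y\in S$, the function $\phi_i(\cdot,y)$ is continuous
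on $\{z:z_i>0\}$ if $i\le c$, and on $\R_+^c\setminus\{0\}$ if $i>c$.
\item[$(A_2)$:] Each $U^z$ is ergodic: it converges in law from every state to
its unique stationary law $\pi^z$.
\item[$(A_3)$:] For $i\le c$ and $t\ge0$,
$a_i^K(t):=K^{-1}\int_0^{Kt}\lambda_i^K(s)\diff s\to a_i(t)$, where $a_i$ is
absolutely continuous.
\end{description}
These are the assumptions of \citet{FJP11}, except that their $(A_1)$ asks for
Lipschitz continuity. Absolute continuity of $a$ is implicit in their limit
equation.

For bounded measurable $g$, put $\bar g(z)=\sum_{y}g(z,y)\pi^z(y)$. This is
measurable, since $\pi^z(y)=\lim_n e^{nQ^z}(0,y)$. The limit equation is
\begin{equation}\label{eq:ode}
u(0)=z_0,\qquad
\dot u_i(t)=
\begin{cases}
\dot a_i(t)-\bar\phi_i(u(t))&\text{if }u_i(t)>0,\\
0&\text{if }u_i(t)=0,
\end{cases}
\qquad i\le c.
\end{equation}
A solution is an absolutely continuous $\R_+^c$-valued function that satisfies
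\eqref{eq:ode} almost everywhere. As in the original theorem, we suppose that a
solution $u$ exists and is unique. We understand this on each interval $[0,T]$;
see Remark~\ref{rem:halfline} for uniqueness on the half-line.

The additional condition concerns the time
$\tau^K(R)=\int_0^T\ind\{|V^K(s)|>R\}\diff s$ that the stable classes spend in
large states:
\begin{description}
\item[$(A_4)$:] For each $T$,
$\ \lim_{R\to\infty}\limsup_{K\to\infty}\E\,\tau^K(R)=0$.
\end{description}
Since $\E\,\tau^K(R)\downarrow0$ as $R\to\infty$ for each fixed $K$, one may
replace $\limsup_K$ by $\sup_K$.

\begin{theorem}\label{thm:main}
Assume $(A_1)$--$(A_3)$ and that \eqref{eq:ode} has a unique solution $u$.
\begin{enumerate}
\item[(a)] Under $(A_4)$, for every $T$,
\begin{equation}\label{eq:slow}
\lim_{K\to\infty}\E\Bigl[\sup_{t\le T}|Z^K(t)-u(t)|\Bigr]=0.
\end{equation}
\item[(b)] Under $(A_4)$, for every $T$ and every bounded continuous $f$ on
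$\R_+^c\times S$,
\begin{equation}\label{eq:fast}
\lim_{K\to\infty}\E\Bigl[\sup_{t\le T}\Bigl|\int_0^t
\bigl(f(Y^K(s))-\bar f(u(s))\bigr)\diff s\Bigr|\Bigr]=0,
\end{equation}
provided that at least one of the following holds: the rates $\phi_i(\cdot,y)$,
$i>c$, are all continuous at $0$; or $u\ne0$ almost everywhere on $[0,T]$; or
$f(0,\cdot)=0$.
\item[(c)] Conversely, if \eqref{eq:fast} holds for all $T$ and all bounded
continuous $f$, then $(A_4)$ holds.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved together, by contradiction:
\begin{itemize}
\item We select a sequence of paths with a large error and small noise.
\item We show that their limiting occupation densities solve the balance
equations.
\item We deduce that their slow part converges to $u$ and that their error
vanishes.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix $T$ and $f$ as in (b); the choice $f=0$ is always allowed. Write
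$I_g^K(t)=\int_0^tg(Y^K(s))\diff s$ and
\[
\Delta^K=\|Z^K-u\|+\Bigl\|I_f^K-\int_0^{\cdot}\bar f(u(s))\diff s\Bigr\|.
\]
For (a) and (b) we must show that $\E\Delta^K\to0$. Suppose that this is false.

\subsubsection*{Step 1: one path for each $K$.}

Let $\varphi=(\phi_1,\dots,\phi_c)$, and let $q_y(z,v)=Q^z(v,y)$ for $y\in S$.
By Dynkin's formula,
\begin{equation}\label{eq:mart}
M^K=Z^K-Z^K(0)-a^K+I_\varphi^K
\qquad\text{and}\qquad
\frac{\ind\{V^K(\cdot)=y\}-\ind\{V^K(0)=y\}}{K}-I_{q_y}^K
\end{equation}
are martingales. Each is a compensated sum of jumps of size $1/K$, and the mean
number of these jumps in $[0,T]$ is $O(K)$, uniformly in $y$. Their second
moments at time $T$ are therefore $O(1/K)$. As $\sum_y2^{-|y|}<\infty$, Doob's
inequality shows that the noise
\[
\xi^K=\|M^K\|+\sum_{y\in S}2^{-|y|}\,\|I_{q_y}^K\|
\]
has mean $O(K^{-1/2})$.

By \eqref{eq:mart}, $\Delta^K$ is at most a constant plus $\xi^K$. Convergence
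of $\Delta^K$ to $0$ in probability would thus give $\E\Delta^K\to0$. Hence
there is $\eps>0$ such that $\Pr(\Delta^K>\eps)>\eps$ for infinitely many $K$.

By $(A_4)$, choose $R_1<R_2<\cdots\to\infty$ with
$\sup_K\E\,\tau^K(R_m)\le2^{-m}$. The variables
\[
H^K=\sqrt K\,\xi^K+\sum_{m\ge1}\tau^K(R_m)
\]
have bounded means, so there is $A$ with $\Pr(H^K>A)\le\eps$ for all $K$. For
infinitely many $K$ we can therefore pick one sample path with $\Delta^K>\eps$
and $H^K\le A$. Since $\tau^K(R)$ is nonincreasing in $R$, this path satisfies
\begin{equation}\label{eq:path}
\Delta^K>\eps,\qquad \xi^K\le A/\sqrt K,\qquad
\tau^K(R_m)\le A/m\quad\text{for all }m.
\end{equation}
From now on, $Y^K$ denotes this deterministic path.

\subsubsection*{Step 2: the balance equations.}

The functions $I_\varphi^K$ and the occupation times
$L_y^K(t)=\int_0^t\ind\{V^K(s)=y\}\diff s$, $y\in S$, are uniformly Lipschitz
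and vanish at $0$. By the Arzel\`a--Ascoli theorem and a diagonal extraction,
they all converge uniformly along a subsequence, to which we restrict $K$. Also
$a^K\to a$ uniformly, since the $a_i^K$ are monotone and $a$ is continuous. By
\eqref{eq:mart} and \eqref{eq:path}, $Z^K$ converges uniformly to the
absolutely continuous, $\R_+^c$-valued function
\begin{equation}\label{eq:z}
z=z_0+a-\lim_K I_\varphi^K.
\end{equation}
The limit of $L_y^K$ is nondecreasing and Lipschitz, so it equals
$\int_0^\cdot p_s(y)\diff s$ with $p_s(y)\ge0$. By \eqref{eq:path},
\[
t-A/m\le\sum_{|y|\le R_m}L_y^K(t)\le t.
\]
Letting $K\to\infty$ and then $m\to\infty$ gives
$\int_0^t\sum_yp_s(y)\diff s=t$. Thus $p_s$ is a probability on $S$ for almost
every $s$.

Let $J\subset[0,T]$ be a closed interval, and let $g$ be bounded, with each
$g(\cdot,y)$ continuous at the points of $z(J)$. We claim that
\begin{equation}\label{eq:key}
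\int_Jg(Y^K(s))\diff s\longrightarrow\int_J\sum_yg(z(s),y)\,p_s(y)\diff s.
\end{equation}
The contribution of one state $y$ to the left side is
$\int_Jg(Z^K(s),y)\ind\{V^K(s)=y\}\diff s$. By bounded convergence, we may
replace $Z^K$ by $z$ in it. The continuous function $g(z(\cdot),y)$ is a
uniform limit of step functions on $J$, so the convergence of $L_y^K$ gives the
limit $\int_Jg(z(s),y)p_s(y)\diff s$. The states with $|y|>R_m$ contribute at
most $(A/m)\sup|g|$ to either side, and \eqref{eq:key} follows.

Let $D=\R_+^c$ if the rates of the stable classes are continuous at $0$, and
$D=\R_+^c\setminus\{0\}$ otherwise. Apply \eqref{eq:key} to $g=q_y$ and any $J$
in the relatively open set $\{s:z(s)\in D\}$. The left side tends to $0$,
because $\xi^K\to0$. As $J$ is arbitrary and $S$ is countable, almost every $s$
in this set satisfies
\[
\sum_{v}p_s(v)\,Q^{z(s)}(v,y)=0\qquad\text{for all }y\in S.
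\]
For a chain with bounded rates, a probability that solves the balance equations
is stationary. Hence, by $(A_2)$,
\begin{equation}\label{eq:pi}
p_s=\pi^{z(s)}\quad\text{for almost every $s$ such that }z(s)\in D.
\end{equation}

\subsubsection*{Step 3: identification of the limit.}

Fix $i\le c$, and apply \eqref{eq:key} to $g=\phi_i$ and any $J$ in
$\{s:z_i(s)>0\}$. With \eqref{eq:z} and \eqref{eq:pi}, this gives
$\dot z_i=\dot a_i-\bar\phi_i(z)$ almost everywhere on that set. A zero of
$z_i$ is a minimum, so $\dot z_i=0$ almost everywhere on $\{s:z_i(s)=0\}$. Thus
$z$ solves \eqref{eq:ode}, and $z=u$.

Finally, apply \eqref{eq:key} to $g=f$ and $J=[0,t]$. In each of the three
cases of (b), \eqref{eq:pi} shows that the limit is
$\int_0^t\bar f(u(s))\diff s$. The convergence is uniform in $t$, since the
$I_f^K$ are uniformly Lipschitz. Hence $\Delta^K\to0$, which contradicts
\eqref{eq:path}. This proves (a) and (b).

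For (c), take $f(z,y)=\ind\{|y|>R\}$ in \eqref{eq:fast}. Then
$\E\,\tau^K(R)\to\int_0^T\pi^{u(s)}(|y|>R)\diff s$, and this tends to $0$ as
$R\to\infty$ by bounded convergence. \qed

\begin{remark}\label{rem:halfline}
It is enough that \eqref{eq:ode} have a unique solution on $[0,\infty)$. Let
$H_n^K$ be the variable $H^K$ for the horizon $n$. In Step 1, replace $H^K$ by
$\sum_n\beta_nH_n^K$, with $\beta_n>0$ small enough to keep the means bounded.
The selected paths then satisfy the last two bounds of \eqref{eq:path} on every
horizon, with constants depending on the horizon. The diagonal extraction now
yields a solution $z$ on $[0,\infty)$.
\end{remark}

\section{Behavior of the stable classes}\label{sec:stable}

We now check $(A_4)$ for two families of allocations, and show that neither
addition to the original statement can be omitted. In this section
$V^K(0)=y_0$ does not depend on $K$.

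Fix $T$ and assume $(A_3)$. By \eqref{eq:mart},
$\|Z^K\|\le|Z^K(0)|+|a^K(T)|+\|M^K\|$, and the estimate $\E\|M^K\|\to0$ did not
use $(A_4)$. So there is $b>0$ such that
\begin{equation}\label{eq:sigma}
\Pr(\sigma^K\le T)\to0,\qquad\text{where }\sigma^K=\inf\{t:|Z^K(t)|>b\}.
\end{equation}

\subsection{Monotone allocations}

\begin{proposition}\label{prop:monotone}
Assume $(A_2)$ and $(A_3)$. If each $\phi_i$, $i>c$, is nonincreasing in every
coordinate other than the $i$th, then $(A_4)$ holds.
\end{proposition}

\begin{proof}
We use the usual comparison of birth and death processes
\citep[see][]{BJL08}. Let $z^*=(b,\dots,b)$ and $W(t)=U^{z^*}(Kt)$, with
$W(0)=y_0$. Give $V^K$ and $W$ the same arrivals. Let them lose a class-$i$
flow together at the smaller of their two departure rates, and let the process
with the larger rate lose one alone at the excess rate.

If $Z^K\le z^*$, $V^K\le W$ and $V_i^K=W_i$, then
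$\phi_i(Z^K,V^K)\ge\phi_i(z^*,W)$, so $W_i$ cannot decrease alone. Hence
$V^K\le W$ before $\sigma^K$. By \eqref{eq:sigma} and the ergodicity of
$U^{z^*}$,
\[
\limsup_K\E\,\tau^K(R)\le T\,\pi^{z^*}(|y|>R),
\]
which tends to $0$ as $R\to\infty$.
\end{proof}

\paragraph{Example: a rate that jumps at the origin.}
The proviso in Theorem~\ref{thm:main}(b) cannot be dropped, even for monotone
allocations. Take $c=1$, $N=2$, both arrival rates equal to $1$,
$X^K(0)=(K,0)$, and
\[
\phi_1(z,y)=2\cdot\ind\{z>0\},\qquad
\phi_2(z,y)=3\cdot\ind\{y>0\}-\ind\{z>0,\,y>0\}.
\]
These rates are constant in $z>0$, and each $U^z$ is a stable $M/M/1$ queue.
The original hypotheses hold with $u(t)=(1-t)^+$, and $(A_4)$ holds by
Proposition~\ref{prop:monotone}. For $f(z,y)=\ind\{y>0\}$ we have
$\bar f(0)=1/3$, while
\[
\frac{\E[V^K(2)-V^K(1)]}{K}
=1-3\,\E\int_1^2f(Y^K(s))\diff s
+\int_1^2\Pr\bigl(Z^K(s)>0,\,V^K(s)>0\bigr)\diff s.
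\]
The left side tends to $0$, since class $2$ is dominated by an $M/M/1$ queue of
load $1/2$ started empty. The probability on the right is at least
$\beta=(1-e^{-1})^2e^{-5}$: it suffices that, in the preceding unit of unscaled
time, each class has an arrival and no flow leaves. Thus
$\liminf_K\E\int_1^2f(Y^K(s))\diff s\ge(1+\beta)/3$, and \eqref{eq:fast} fails
for $T=2$.

\subsection{Fair allocations}

Consider a network with links of positive capacity, in which every class uses
at least one link. Let $\mathcal C\subset\R_+^N$ be the polytope of feasible
bandwidths. Given $\alpha>0$ and weights $w_i>0$, the $\alpha$-fair allocation
$\eta=\eta(x)$ in the scaled state $x=(z,y)$ maximizes
\[
G(\eta)=\sum_{i:\,x_i>0}w_ix_i^\alpha\,\frac{\eta_i^{1-\alpha}}{1-\alpha}
\]
over $\mathcal C$, and gives nothing to empty classes. For $\alpha=1$ the
fraction is replaced by $\log\eta_i$. Here $\phi_i=\mu_i\eta_i$, and we write
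$\rho_i=\lambda_i/\mu_i$ for $i>c$. Each $\eta_i$ is positive and continuous on
$\{x:x_i>0\}$ \citep{KW04}. So $(A_1)$ holds, and the rates of the stable
classes are continuous at $z=0$.

\begin{proposition}\label{prop:fair}
Assume $(A_3)$. If the allocation is $\alpha$-fair and the total load of the
stable classes on each link is strictly less than its capacity, then $(A_4)$
holds.
\end{proposition}

\begin{proof}
We adapt the Lyapunov function of \citet{BM01}. Choose $\theta\in\mathcal C$
with positive coordinates and $\theta_i>\rho_i$ for $i>c$. Put
$k_i=w_i\theta_i^{-\alpha}$. By optimality and concavity,
\[
0\le G(\eta)-G(\theta)\le\sum_{i=1}^Nk_ix_i^\alpha(\eta_i-\theta_i).
\]
For $|z|\le b$, the terms with $i\le c$ add up to at most a constant $B_0$.
Hence the function $F(y)=\sum_{i>c}(k_i/\mu_i)\sum_{n=1}^{y_i}n^\alpha$
satisfies
\[
Q^zF(y)=\sum_{i>c}k_i\bigl(\rho_i(y_i+1)^\alpha-\eta_iy_i^\alpha\bigr)
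\le B_0-\sum_{i>c}k_i\bigl(\theta_iy_i^\alpha-\rho_i(y_i+1)^\alpha\bigr)
\le B-\delta|y|^\alpha
\]
for some constants $B,\delta>0$. Dynkin's formula applies to $F$, because $F$
grows polynomially and $\|V^K\|$ is at most $|y_0|$ plus a Poisson variable. As
$F\ge0$, it gives
\[
\delta\,\E\int_0^{T\wedge\sigma^K}|V^K(s)|^\alpha\diff s\le BT+F(y_0)/K.
\]
With \eqref{eq:sigma}, we obtain
$\limsup_K\E\,\tau^K(R)\le BT/(\delta R^\alpha)$.
\end{proof}

\subsection{General allocations: a counterexample}

On an infinite state space, Lipschitz rates need not give a regular stationary
law; \citet{MS22} give an example in which no H\"older bound holds. In the
network below, the mass of $\pi^z$ escapes to infinity as $z\uparrow1$,
although $U^1$ is itself ergodic.

\begin{proposition}\label{prop:counter}
Assumptions $(A_1)$--$(A_3)$, with existence and uniqueness for \eqref{eq:ode},
do not imply \eqref{eq:slow}. This remains so when $c=1$, $N=2$,
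$X^K(0)=(K,0)$, and the bounded rates $\phi_i(\cdot,y)$ are Lipschitz on
$(0,\infty)$ uniformly in $y$.
\end{proposition}

\begin{proof}
Let $\lambda_2=1$ and $\phi_1(z,y)=\ind\{z>0,\,y>0\}$. For $y\ge1$, let
\[
\phi_2(z,y)=\Bigl(1+\frac1y\Bigr)^2e^{-h_y(z)},\qquad
h_y(z)=\Bigl(\min\bigl\{1-z,\ y^{-1/2}-(1-z)\bigr\}\Bigr)^+.
\]
Then $\phi_2(\cdot,y)$ is bounded by $4$ and is $4$-Lipschitz. The chain $U^z$
is irreducible, with reversible measure
\[
m_z(y)=(y+1)^{-2}\exp\bigl(h_1(z)+\dots+h_y(z)\bigr).
\]
For $z\ge1$, all $h_k(z)$ vanish. For $z=1-\delta<1$, they vanish when
$k\ge\delta^{-2}$. So $m_z$ is summable and $(A_2)$ holds.

Put $\gamma(z)=\pi^z(0)=1/\sum_ym_z(y)$, so that $\bar\phi_1=1-\gamma$ on
$(0,\infty)$. On $[1,\infty)$, $\gamma$ equals a constant $\kappa\in(0,1)$. On
$[0,1)$ it is continuous, with $0<\gamma\le\kappa$. Moreover
$h_k(1-\delta)=\delta$ for $k\le n=\lfloor1/(4\delta^2)\rfloor$, whence
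\begin{equation}\label{eq:gamma}
\gamma(1-\delta)\le\frac1{m_{1-\delta}(n)}=(n+1)^2e^{-n\delta}=O(\delta)
\qquad\text{as }\delta\downarrow0.
\end{equation}

For $0\le\eps<1$, delay the arrivals of class $1$ by taking
$\lambda_1^K(s)=\ind\{s\ge\eps K\}$, and call the resulting slow process
$Z^{K,\eps}$. Then $a(t)=(t-\eps)^+$. Any solution of \eqref{eq:ode} is at
least $1-\eps>0$, so the equation reads
\[
u(0)=1,\qquad \dot u(t)=\gamma(u(t))-\ind\{t<\eps\}.
\]
For $\eps=0$, solutions are nondecreasing, so the only one is
$u^0(t)=1+\kappa t$. For $\eps>0$, solutions decrease at speed at least
$1-\kappa$ until time $\eps$. Separation of variables gives the unique solution
$u^\eps$:
\[
\int_{u^\eps(t)}^1\frac{\mathrm dz}{1-\gamma(z)}=t\quad(t\le\eps),\qquad
\int_{u^\eps(\eps)}^{u^\eps(t)}\frac{\mathrm dz}{\gamma(z)}=t-\eps
\quad(t\ge\eps).
\]
By \eqref{eq:gamma}, the second integral diverges as its upper limit increases
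to $1$. Thus $u^\eps$ never returns to $1$, and in particular $u^\eps(1)<1$.

Suppose that the stated assumptions implied \eqref{eq:slow}. Then there would
be integers $K_2<K_3<\cdots$ such that $\E Z^{K,1/j}(1)<1$ for all $K\ge K_j$.
Set $\eps_K=1/j$ for $K_j\le K<K_{j+1}$. Since $\eps_K\to0$, the arrival rates
$\ind\{s\ge\eps_KK\}$ satisfy $(A_3)$ with $a(t)=t$. Applying \eqref{eq:slow}
to this sequence gives $\E Z^{K,\eps_K}(1)\to u^0(1)=1+\kappa$. But each of
these means is less than $1$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Under $(A_1)$--$(A_4)$ and uniqueness for the limit equation, averaging under
priority scaling reduces to the balance equations along one sequence of paths.
This gives both conclusions of \citet{FJP11}, the second with a proviso when
the fluid limit stays at zero. Tightness of the occupation times is necessary
for the second conclusion, and it does not follow from ergodicity of the frozen
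chains. It is automatic for monotone allocations with ergodic frozen chains,
and for $\alpha$-fair allocations whose stable classes load each link strictly
below capacity. The proof is by compactness and gives no rate of convergence.

\end{document}
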